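\documentclass[envcountsect,envcountsame]{llncs}
\usepackage{amsmath,amssymb,mathtools,times}
\newcommand{\pr}[1]{\Pr\left[#1\right]}
\newcommand{\Ex}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\tr}[1]{\xhookrightarrow{#1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kon}{\kappa_{\mathrm{on}}}
\newcommand{\kst}{\kappa_{\mathrm{st}}}
\allowdisplaybreaks

\title{The price of a stack in scheduling\\ stochastically generated tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We determine how much space can be lost by executing stochastically generated
tasks depth-first. We use the model of Br\'azdil, Esparza, Kiefer and
Luttenberger (one processor, independent unit-size tasks, at most two children
per task) and assume that the expected completion time~$T$ is finite. If there
are $n$ task types and the space used by some online scheduler has a geometric
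tail of scale~$m$, then a simple depth-first scheduler achieves scale at most
$(m+10)^n$. For some such systems, no depth-first scheduler achieves less
than~$m^n$. The same simple scheduler always uses expected space at
most~$\sqrt{8T}$. For some systems, every depth-first scheduler needs expected
space $\Omega(\sqrt T)$, although a fixed priority order needs only
$O(\log^2T)$. The lower bounds also hold for adaptive and randomized depth-first
schedulers.
\end{abstract}

\section{Introduction}

We study how much memory a processor wastes by keeping its pending tasks on a
stack. The setting is that of Br\'azdil, Esparza, Kiefer and
Luttenberger~\cite{BEKL}. A scheduler repeatedly takes a task from a pool, and
the task is replaced by at most two new ones, drawn from a distribution that
depends on its type. The \emph{completion space} $S^\sigma$ of a
scheduler~$\sigma$ is the largest size of the pool before it becomes empty.
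Consider the following system, where the rules of each type have probabilities
proportional to their labels:
\[
 X \tr{12500} \langle X,Y\rangle \quad\ X \tr{51} \emptyset \qquad
 Y \tr{50} \langle Y,Y\rangle \quad\ Y \tr{1/250} \langle Y,X\rangle \quad\
 Y \tr{51} \emptyset .
\]
New $X$-tasks are rare, and they tend to appear when many $Y$-tasks are pending.
A scheduler that can set the new task aside clears these $Y$-tasks first. On a
stack they stay buried until the new task and all its descendants are finished,
and meanwhile the same thing happens again above them.

Br\'azdil et al.\ prove tail bounds for arbitrary \emph{online} schedulers, which
do not know the future, and for the \emph{light-first} schedulers, which follow a
priority order on the types. They also find the exact decay rate of
$\pr{S^\sigma\ge k}$ for any given \emph{depth-first} scheduler. This leaves the
question of how good the best depth-first scheduler is. If the future is known, a
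stack costs nothing, because their optimal offline scheduler finishes one child
before it starts the other. For online schedulers and a single type it costs
nothing either, because all of them are then equivalent. We show that in general
the cost is exponential, and we prove matching bounds.

All our results concern \emph{subcritical} systems, i.e., those with finite
expected completion time~$T$. The lower bounds hold for all \emph{stack
schedulers}, which may use the whole history and random bits to decide which of
two children goes on top. The upper bounds are achieved by the
\emph{short-first} scheduler, which puts the child with the smaller expected
completion time on top.

We begin with tail bounds (Section~\ref{sec:tails}). Say that $\sigma$ has
\emph{scale}~$\kappa$ if $\pr{S^\sigma\ge k}$ decays at the exponential rate of a
geometric distribution with mean~$\kappa$. For large $\kappa$ this means that a
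small overflow probability~$\varepsilon$ costs about $\kappa\ln(1/\varepsilon)$
units of memory. In the example, giving priority to $Y$ has scale at most~$100$,
while every stack scheduler has scale at least~$2550$. Let $K(n,m)$ be the
supremum of the optimal stack scale over all systems with $n\ge2$ types and
optimal online scale at most~$m$. We prove
\[
  m+m^2+\dots+m^n \ \le\ K(n,m)\ \le\ (m+10)^n .
\]
For fixed $n$ and large $m$ this determines both the exponent and the leading
constant.

We then turn to expected space (Section~\ref{sec:exp}). The short-first scheduler
satisfies $\Ex{S^\sigma}\le\sqrt{8T}$, whatever the number of types. We construct
systems on which every stack scheduler comes within a constant factor of this
worst case, while a light-first scheduler uses expected space $O(\log^2T)$. That
scheduler can be implemented with two stacks. Finally, expected online space at
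most~$5$ is compatible with arbitrarily large expected space for all stack
schedulers.

\emph{Related work.}
The closest work is~\cite{BEKL}. From it we take the model and the product
martingales used to bound online schedulers. Its analysis of a fixed depth-first
scheduler builds on~\cite{BEK}, and our stack potential is a martingale version
of the linearization used in these two papers. To our knowledge, the gap between
the best depth-first and the best online scheduler has not been determined
before. For a known tree with unit sizes, the optimality of depth-first
evaluation is classical~\cite{SU}. For known trees with arbitrary sizes it can
fail by an unbounded factor~\cite{JMRU}. Our tasks have unit size, and the loss
is caused by uncertainty. Handling the smaller subproblem first is the device
that gives Quicksort a logarithmic stack~\cite{Hoare}. Our results show that if
only expected sizes are known, the logarithm becomes a square root. Overflow
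probabilities have also been studied for queueing networks~\cite{ADS,DSW}. The
sum of exponentials in our analysis of priority orders is in the spirit of the
subsolutions of~\cite{DSW}.

\emph{Structure of the paper.}
Section~\ref{sec:prelim} fixes notation and introduces two potential functions.
Section~\ref{sec:tails} bounds $K(n,m)$, and Section~\ref{sec:exp} treats
expectations. Section~\ref{sec:concl} lists open questions. The body gives proof
sketches, and the appendix contains complete proofs.

\section{Preliminaries}\label{sec:prelim}

Vectors are compared componentwise, $\one$ is the all-ones vector, and angular
brackets enclose multisets.

\begin{definition}[\cite{BEKL}]
A \emph{task system} $\Delta$ consists of a finite set $\Gamma$ of types, an
initial type~$X_0$, and rules $X\tr{p}\alpha$, where $X\in\Gamma$, $p>0$, and
$\alpha$ is a multiset of at most two types. The probabilities $p$ of the rules
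of each type sum to~$1$.
\end{definition}

The \emph{family tree} of a task is obtained by applying an independent random
rule to it and to each of its descendants. Let $u_X$ be the expected number of
nodes when the root has type~$X$, and let $T=u_{X_0}$.

\emph{Assumptions.} Every type occurs with positive probability in the family
tree of~$X_0$, and $\Delta$ is \emph{subcritical}, i.e., all $u_X$ are finite.

Let $M_{XY}$ be the expected number of children of type~$Y$ of a task of
type~$X$. Subcriticality is equivalent to $M$ having spectral radius less
than~$1$ \cite[Sect.~2]{BEKL}. The entry $G_{WX}$ of
$G=(I-M)^{-1}=\sum_{j\ge0}M^j$ is the expected number of $X$-nodes in the family
tree of~$W$. We have $u=\one+Mu$. For a vector~$y$ define
\[
 Q(y)_X=\sum_{X\tr{p}\langle Y,Z\rangle}p\,y_Yy_Z ,\qquad
 C(y)_X=\sum_{X\tr{p}\langle Y,Z\rangle}p\min\{y_Y,y_Z\} .
\]
The generating function $f_X(v)=\sum_{X\tr{p}\alpha}p\prod_{Y\in\alpha}v_Y$
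satisfies $f(\one+y)=\one+My+Q(y)$.

\emph{Schedulers.} Initially the pool holds one task of type~$X_0$. In each step
an \emph{online scheduler} selects a task in the pool, using only the past and
possibly private random bits. The rule of this task is then revealed, and the
task is replaced by its children. The maximal size of the pool is~$S^\sigma$.

A \emph{stack scheduler} is an online scheduler that stores the pool as a stack,
always selects the top task, and pushes its children in an order of its choice.
The \emph{depth-first} schedulers of~\cite{BEKL} are those for which this order
depends only on the rule. The \emph{short-first} scheduler is the depth-first
scheduler that puts the child with the smaller value of~$u$ on top, with ties
broken in a fixed way. It can be computed by solving the linear system
$u=\one+Mu$.

\begin{definition}
Let $\rho=\limsup_{k\to\infty}\pr{S^\sigma\ge k}^{1/k}$. The \emph{scale}
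of~$\sigma$ is $\kappa(\sigma)=\rho/(1-\rho)$. We write $\kon$ and $\kst$ for the
infimum of $\kappa(\sigma)$ over all online schedulers and over all stack
schedulers, respectively.
\end{definition}

Thus a tail of order $(1+\beta)^{-k}$ has scale $1/\beta$. All scales are finite
by the upper bound of~\cite[Sect.~4.1]{BEKL}.

\emph{Potentials.} Let $y\ge0$ and $\beta>0$. If the tasks in the pool have types
$Z_1,\dots,Z_h$, listed from bottom to top in the case of a stack, put
\[
 \Phi_y=\prod_{j=1}^h(1+y_{Z_j}),\qquad
 \Psi_{y,\beta}=\sum_{j=1}^h(1+\beta)^{j-1}y_{Z_j}.
\]
As observed in~\cite{BEKL}, executing a task of type $X$ multiplies $\Phi_y$ in
expectation by
\begin{equation}\label{eq:phi}
 f_X(\one+y)/(1+y_X).
\end{equation}
Suppose that a stack scheduler executes a task of type~$X$ at height~$h$. If
there are two children, one takes position~$h$ and the other position $h+1$. So
the expected change of $\Psi_{y,\beta}$ is
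\begin{equation}\label{eq:psi}
 (1+\beta)^{h-1}\bigl((My)_X+\beta(Fy)_X-y_X\bigr),
\end{equation}
where $F_{XY}$ is the probability, given the past, that there are two children
and the one put on top has type~$Y$. We always have $(Fy)_X\ge C(y)_X$. For the
short-first scheduler $F$ is a fixed matrix, and $Fu=C(u)$.

We write $\tau_k$ for the first time at which the pool has size $0$ or~$k$. It is
almost surely finite, and both potentials are bounded up to that time, so
optional stopping applies. We also use the maximal inequality: a nonnegative
supermartingale with initial value~$s$ reaches $[\lambda,\infty)$ with
probability at most $s/\lambda$.

\section{Tail Bounds for Stack Schedulers}\label{sec:tails}

Let $K(n,m)$ be the supremum of $\kst$ over all subcritical systems with $n$
types and $\kon\le m$. The main result of this section combines
Theorems~\ref{thm:upper} and~\ref{thm:lower} below.

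\begin{theorem}\label{thm:main}
For all $n\ge2$ and $m>0$ we have $m+m^2+\dots+m^n\le K(n,m)\le(m+10)^n$. In
particular, $K(n,m)=m^n+\Theta(m^{n-1})$ for fixed $n$ and $m\to\infty$.
\end{theorem}

\subsection{Tail Bounds for the Short-First Scheduler}

\begin{theorem}\label{thm:upper}
Let $\Delta$ be subcritical with $n$ types, let $D=(\kon+10)^n$, and let $\sigma$
be the short-first scheduler. For all $0<\beta<1/D$ and $k\ge1$,
\[
 \pr{S^\sigma\ge k}\le\frac{T}{1-\beta D}\,(1+\beta)^{1-k}.
\]
Hence $\kappa(\sigma)\le D$.
\end{theorem}

\noindent\emph{Proof sketch.}
Give a node of type~$X$ the \emph{weight} $u_X$. Define the \emph{cost} of a
binary node as the smaller of the weights of its children. Using~\eqref{eq:psi},
the theorem reduces to showing that the expected total cost of a family tree is
at most $D$ times the weight of its root. We sort the types by weight and cut the
list into blocks at the large gaps. The cost incurred in a block is bounded in
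terms of $\kon$ and of the weight that enters this block or lighter ones, because
a larger cost would yield a submartingale forcing all online schedulers above
scale~$\kon$. The weight passed on across the next gap is in turn bounded by
means of that cost. Alternating the two estimates loses a factor $\kon+10$ per
type. \qed

\subsection{Tail Bounds for Ladder Systems}

Let $n\ge2$, $\mu>0$ and $r\ge2$, and let $w_1,\dots,w_n$ be positive numbers
with $w_{i+1}\ge rw_i$. Write $i^-=\max\{i-1,1\}$. The \emph{ladder system} with
these parameters has types $1,\dots,n$, initial type~$n$, and the rules
\[
 i\tr{\mu w_i/w_{i^-}}\langle i,i^-\rangle,\qquad
 i\tr{w_i/w_{i+1}}\langle i,i+1\rangle\ \ (\text{if } i<n),\qquad
 i\tr{\mu+1}\emptyset .
\]
To obtain probabilities, the labels of the rules of type~$i$ are divided by their
sum~$N_i$. The first proposition shows that on a stack the contributions of the
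$n$ levels multiply.

\begin{proposition}\label{prop:stack}
Every ladder system is subcritical, and every stack scheduler $\sigma$ for it
satisfies $\kappa(\sigma)\ge\mu+\mu^2+\dots+\mu^n$.
\end{proposition}

\noindent\emph{Proof sketch.}
For $\beta=1/(\mu+\dots+\mu^n)$ we exhibit a vector $a>0$ with
$a\le Ma+\beta C(a)$. Then $\Psi_{a,\beta}$ is a submartingale, however the
children are ordered. \qed

\smallskip
Let $\pi$ be the online scheduler that always selects a task of the smallest type
present.

\begin{proposition}\label{prop:prio}
Consider a ladder system and a number $\alpha>0$. Put
\begin{gather*}
 R=\max_{i}\frac1{w_i}\sum_{1\le l\le j<i}\mu^{j-l}w_l,\qquad
 \eta=4(\mu+1)\alpha R,\\
 \zeta=\mu+1-(1+\alpha)\bigl(\mu(1+\eta)+1/r\bigr).
\end{gather*}
If $\eta\le1$ and $\zeta>0$, then for all $k\ge1$
\[
 \pr{S^\pi\ge k}\le(1+\alpha)^{1-k}\prod_{i=2}^n
 \Bigl(1+\frac{(1+\alpha)N_i}{\zeta}\Bigr),
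\]
and hence $\kappa(\pi)\le1/\alpha$.
\end{proposition}

\noindent\emph{Proof sketch.}
For each $i$ we construct a product potential that gives the factor $1+\alpha$ to
all types $j\ge i$, and that does not grow in expectation when a type $j\le i$ is
executed. When $\pi$ executes type~$j$, the first $j$ potentials have the same
value. So a suitable multiple of the expected decrease of the $j$th pays for the
increase of its predecessors. \qed

\begin{theorem}\label{thm:lower}
For all $n\ge2$, $m>0$ and $\varepsilon>0$ there is a ladder system with $n$
types such that $\kappa(\pi)\le m$ and $\kst\ge m+\dots+m^n-\varepsilon$.
\end{theorem}

\begin{proof}
Choose $0<\mu<m$ with $\mu+\dots+\mu^n\ge m+\dots+m^n-\varepsilon$. Put
$\alpha=1/m$ and $w_i=r^i$. As $r\to\infty$ we have $R\to0$, so $\eta\to0$ and
$\zeta\to1-\mu/m>0$. For large $r$ both propositions therefore apply. \qed
\end{proof}

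\begin{example}
The system of the introduction is the ladder with $n=2$, $\mu=50$ and
$w_2/w_1=r=250$. For $\alpha=1/100$ we get $R=1/250$, $\eta=0.00816$ and
$\zeta>0.08$. So $\kappa(\pi)\le100$, while $\kst\ge50+50^2=2550$.
\end{example}

\begin{remark}\label{rem:pi}
Two stacks suffice to implement~$\pi$. Keep the odd types on one and the even
types on the other, each sorted with its smallest type on top. When $\pi$
executes type~$j$, the other stack contains only types $\ge j+1$. So pushing the
children preserves the order.

Moreover, $\pi$ is light-first in the sense of~\cite[Sect.~4.2]{BEKL}: it orders
the types according to a vector $v>\one$ with $f(v)\le v$. Indeed, the vector $a$
of Appendix~\ref{app:stack} is nondecreasing and satisfies $Ma<a$, so
$v=\one+\varepsilon a$ works for small~$\varepsilon$. However, the lightest
type~$1$ can accumulate under~$\pi$. The light-first bounds of~\cite{BEKL} then
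reduce to their bound for all online schedulers, which covers stack schedulers
too. On the systems of Theorem~\ref{thm:lower} these bounds thus give a scale of
at least $m+\dots+m^n-\varepsilon$ for~$\pi$, although its true scale is at
most~$m$.
\end{remark}

\section{Expectations}\label{sec:exp}

The scale describes rare events. In this section we show that the stack is also
expensive in expectation and with constant probability.

\emph{The Short-First Scheduler.} The following bound does not depend on the
number of types.

\begin{theorem}\label{thm:sqrt}
For every subcritical system the short-first scheduler $\sigma$ satisfies
\[
 \pr{S^\sigma\ge k}\le\frac{2T}{k(k+1)}\quad\text{for all $k\ge1$,}
 \qquad\text{and}\qquad \Ex{S^\sigma}\le\sqrt{8T}.
\]
\end{theorem}

\noindent\emph{Proof sketch.}
We use induction on~$k$. The child on top has one unit of space less, which
increases its bound. If that child has small weight, the increase is covered by
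the time unit of the parent. Otherwise both children have large weight, and the
increase is covered by the overlap term in the probability that at least one of
them overflows. \qed

\smallskip
\emph{Arbitrary Stack Schedulers.} No stack scheduler improves on the order
$\sqrt T$, even on systems that are easy to schedule online.

\begin{theorem}\label{thm:sep}
For every $n\ge2$ there is a ladder system with $n$ types and
$16^n/2\le T\le4\cdot16^n$ such that
\begin{itemize}
\item $\Ex{S^\pi}=O(n^2)=O(\log^2T)$, and
\item every stack scheduler $\sigma$ satisfies $\pr{S^\sigma\ge4^n}\ge1/640$, and
hence $\Ex{S^\sigma}\ge\sqrt T/1280$.
\end{itemize}
\end{theorem}

\noindent\emph{Proof sketch.}
Take $\mu=4$ and $w_i=4^i\gamma_i$, where $\gamma_i=2^{-i}+1/n$ for $i<n$ and
$\gamma_n=1$. The term $2^{-i}$ keeps $T$ of order $16^n$. The term $1/n$ lets us
apply Proposition~\ref{prop:prio} with $\alpha$ of order~$1/n$. Since
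$\sum_i\gamma_i$ is bounded, a second moment estimate turns the submartingale of
Proposition~\ref{prop:stack} into a constant overflow probability. \qed

\smallskip
By Remark~\ref{rem:pi}, this is also an exponential gap between one stack and
two. Our upper bounds involve $n$ or~$T$, and some such dependence is necessary:
no function of the expected online space alone bounds the expected stack space.

\begin{proposition}\label{prop:const}
For every $n\ge1$ there is a subcritical system with $n+2$ types for which some
online scheduler has expected completion space at most~$5$, while every stack
scheduler $\sigma$ satisfies $\pr{S^\sigma>n}\ge1/3$.
\end{proposition}

\section{Conclusions}\label{sec:concl}

For subcritical systems with $n$ types, a stack can raise the scale of the
completion space from $m$ to about~$m^n$. It can also raise the expected space
from $O(\log^2T)$ to $\Theta(\sqrt T)$. In both senses the short-first scheduler
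is essentially the best stack scheduler in the worst case. We do not know whether
$\log^2T$ can be lowered in Theorem~\ref{thm:sep}. Nor do we know whether a fixed
number of stacks always achieves a scale polynomial in $\kon$ and~$n$.

\appendix

\section{Proofs of Section~\ref{sec:tails}}

\subsection{Proof of Theorem~\ref{thm:upper}}

Write $m=\kon$. The first lemma is the lower bound argument
of~\cite[Sect.~4.1]{BEKL}, extended to vectors that may have zero components.

\begin{lemma}\label{lem:online}
Let $\theta,\lambda>0$, and let $b\in[0,\theta]^\Gamma$ be a nonzero vector with
$b\le Mb+Q(b)/(\lambda\theta)$. Then $\lambda\le m$.
\end{lemma}

\begin{proof}
The vector $y=b/(\lambda\theta)$ has components in $[0,1/\lambda]$ and satisfies
$f(\one+y)\ge\one+y$. By~\eqref{eq:phi}, $\Phi_y$ is a submartingale under every
online scheduler~$\sigma$. Choose $Y$ with $y_Y>0$, and let $p>0$ be the
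probability that the family tree has a $Y$-node.

When the first $Y$-task enters the pool, we have $\Phi_y\ge1+y_Y$. At
time~$\tau_k$ we have $\Phi_y=1$ if the pool is empty, and
$\Phi_y\le(1+1/\lambda)^k$ otherwise. So either the pool has already reached
size~$k$ when the first $Y$-task enters, or by optional stopping it does so later
with conditional probability at least $y_Y(1+1/\lambda)^{-k}$. Hence
$\pr{S^\sigma\ge k}\ge p\,y_Y(1+1/\lambda)^{-k}$ for all $k\ge1$, and
$\kappa(\sigma)\ge\lambda$. \qed
\end{proof}

Fix a type $W$, consider its family tree, and put $x_X=G_{WX}$. Recall that a
node of type~$X$ has weight~$u_X$, and that the cost of a binary node is the
smaller of the weights of its children. For $A\subseteq\Gamma$, an
\emph{$A$-node} is a node with type in~$A$. An \emph{entry} of~$A$ is an $A$-node
that is not the child of an $A$-node. Let $\mathit{In}(A)$ be the expected total
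weight of the entries of~$A$. Then
\[
 \mathit{In}(A)+\sum_{X,Y\in A}x_XM_{XY}u_Y=\sum_{X\in A}x_Xu_X
 \ge\sum_{X\in A}x_X(Mu)_X .
\]
So the expected weight leaving $A$ is at most the expected weight entering it:
\begin{equation}\label{eq:out}
 \sum_{X\in A,\;Y\notin A}x_XM_{XY}u_Y\le\mathit{In}(A).
\end{equation}

\begin{lemma}\label{lem:type}
Let $A=\{Y\mid u_Y\le\theta\}$ and $X\in A$. Write each binary rule of~$X$ so
that $u_Y\le u_Z$. Then
\[
 x_X\sum_{X\tr{p}\langle Y,Z\rangle}p\,u_Y\min\{u_Z,\theta\}
 \le(m+1)\,\theta\,\mathit{In}(A).
\]
\end{lemma}

\begin{proof}
Let $M_A$ be the principal submatrix of $M$ indexed by~$A$, and let
$H=(I-M_A)^{-1}\ge0$. Put $\delta=u_X/H_{XX}$. Define $b_Y=\delta H_{YX}$ for
$Y\in A$ and $b_Y=0$ for $Y\notin A$. With $A_0=A\setminus\{X\}$ we have
\[
 b_X=u_X=(Mb)_X+\delta,\qquad b_Y=(Mb)_Y\quad(Y\in A_0).
\]
The vector $z=u-b$ is nonnegative outside $A_0$ and satisfies $z\ge Mz$ on~$A_0$.
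So its restriction $z'$ to $A_0$ satisfies $(I-M_{A_0})z'\ge0$, which implies
$z'\ge0$. Therefore $0\le b_Y\le\min\{u_Y,\theta\}$ for all $Y\in\Gamma$.

We have $b_Y\le(Mb)_Y$ for all $Y\ne X$. If $Q(b)_X>0$, then
Lemma~\ref{lem:online} applies with $\lambda=Q(b)_X/(\theta\delta)$. So in any
case $Q(b)_X\le m\theta\delta$.

For a binary rule of~$X$, put $\hat u_Z=\min\{u_Z,\theta\}$. Then
\[
 u_Y\hat u_Z-b_Yb_Z=(u_Y-b_Y)\hat u_Z+b_Y(\hat u_Z-b_Z)\le\theta(z_Y+z_Z).
\]
Since $z\ge0$ and $(Mz)_X\le u_X-(Mb)_X=\delta$, the sum in the statement is at
most $Q(b)_X+\theta(Mz)_X\le(m+1)\theta\delta$.

Finally, let $\iota_Y$ be the expected number of entries of~$A$ of type~$Y$. Then
$x_X=\sum_{Y\in A}\iota_YH_{YX}$, and so
$x_X\delta=\sum_{Y\in A}\iota_Yb_Y\le\mathit{In}(A)$. \qed
\end{proof}

\begin{lemma}\label{lem:cost}
$G\,C(u)\le(m+10)^nu$.
\end{lemma}

\begin{proof}
The $W$-component of $G\,C(u)$ is the expected total cost of the family tree
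of~$W$. Put $L=m+10$. List the types by decreasing weight, and cut the list
wherever the ratio of two consecutive weights exceeds $L/2$. We process the
resulting blocks from heavy to light.

Let $B$ be the current block, with $t$ types and largest weight~$\theta$. Let
$A'$ be the union of the lighter blocks, and let
$A=B\cup A'=\{Y\mid u_Y\le\theta\}$. We maintain a number $J$ that bounds both
$\mathit{In}(A)$ and the expected total cost of the nodes in the earlier blocks.
For the first block $J=u_W$ works. It suffices to find a valid number
$J'\le L^tJ$ for the next stage.

Call a $B$-node \emph{final} if all its children, if any, are $A'$-nodes. Let
$\ell$ be the expected total weight of the children of final nodes. Let $c$ be
the expected total cost of the binary $B$-nodes that are not final. Put
\[ J'=J+c+\ell . \]

\emph{$J'$ is valid.} The expected cost of all $B$-nodes is at most $c+\ell$. An
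entry of~$A'$ is an entry of~$A$, or a child of a final node, or a child of a
binary $B$-node whose other child is not an $A'$-node. In the last case its
weight equals the cost of its parent. Hence $\mathit{In}(A')\le J'$.

\emph{Bounding $c$.} The heavier child of a non-final binary $B$-node is not an
$A'$-node, so its weight is at least $\theta(L/2)^{1-t}$. Summing
Lemma~\ref{lem:type} over $X\in B$ and using $t\le2^{t-1}$ gives
\[
 c\le t(L/2)^{t-1}(m+1)J\le L^{t-1}(m+1)J .
\]

\emph{Bounding $\ell$.} If $A'$ is empty, then $\ell=0$. Otherwise let $\theta'$
be the largest weight in~$A'$, and consider the forest induced by the $B$-nodes.
Each final node is a leaf of this forest, and its children weigh at most
$2\theta'$ together. The number of leaves of the forest is the number of its
roots plus the number of $B$-nodes with two children in~$B$. Each root has
weight at least $L\theta'/2$. Each $B$-node with two children in~$B$ has cost at
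least $L\theta'/2$, and this cost is counted in~$c$. A root is either an entry
of~$A$ or a child of an $A'$-node. By~\eqref{eq:out} applied to~$A'$, the
expected total weight of the roots is therefore at most
$\mathit{In}(A)+\mathit{In}(A')\le J+J'$. It follows that
\[
 \ell\le\frac4L\,(J+J'+c).
\]

Combining the two bounds and using $m+2=L-8$, we get
\[
 J'\le\frac{L+4}{L-4}\,(J+c)\le\frac{(L+4)(L-8)}{L-4}\,L^{t-1}J\le L^tJ .
\]
After the last block, the expected total cost is thus at most $L^nu_W$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
Let $F$ be the matrix of the short-first scheduler in~\eqref{eq:psi}.
Lemma~\ref{lem:cost} says that $GFu\le Du$. So $y=\sum_{j\ge0}(\beta GF)^ju$
converges, and $\one\le u\le y\le u/(1-\beta D)$. From $y=u+\beta GFy$ we get
\[ (I-M)y=\one+\beta Fy\ge\beta Fy . \]
By~\eqref{eq:psi}, $\Psi_{y,\beta}$ is a nonnegative supermartingale. Its initial
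value is at most $T/(1-\beta D)$, and it is at least $(1+\beta)^{k-1}$ when the
stack has height~$k$. The maximal inequality gives the tail bound. Hence
$\kappa(\sigma)\le1/\beta$ for all $\beta<1/D$. \qed
\end{proof}

\subsection{Proof of Proposition~\ref{prop:stack}}\label{app:stack}

We first record some identities for ladder systems. Write a vector $y$ as
$y_i=w_ih_i$. Put $h_{n+1}=0$, $d_0=0$, and $d_i=h_i-h_{i+1}$ for $1\le i\le n$.
Substituting the rules gives
\begin{align}
 N_i\,(y-My)_i&=w_i\bigl((\mu+1)h_i-\mu h_{i^-}-h_{i+1}\bigr)
   =w_i\,(d_i-\mu d_{i-1}),\label{eq:lin}\\
 N_i\,\bigl(1+y_i-f_i(\one+y)\bigr)
   &=w_i\bigl((\mu+1)h_i-(1+y_i)(\mu h_{i^-}+h_{i+1})\bigr)\label{eq:quad1}\\
   &=w_i\bigl(d_i-\mu d_{i-1}-y_i(\mu h_{i^-}+h_{i+1})\bigr).\label{eq:quad2}
\end{align}

Let $s_i=\mu+\dots+\mu^i$, $g_i=s_i+\dots+s_n$ and $a_i=w_ig_i$. We have
$s_i-\mu s_{i-1}=\mu$, where $s_0=0$. So \eqref{eq:lin} yields
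\[ N_i(a-Ma)_i=\mu w_i>0 . \]
As $a>0$, the spectral radius of $M$ is less than~$1$, and the system is
subcritical. Clearly all types are reachable from~$n$.

For $i<n$ we have $s_i\le s_{i+1}\le g_{i+1}$, and so $g_i\le2g_{i+1}$. Together
with $w_{i+1}\ge2w_i$ this gives $a_1\le\dots\le a_n$. Keeping only the rule with
right-hand side $\langle i,i^-\rangle$, we obtain
\[
 N_i\,C(a)_i\ge\frac{\mu w_i}{w_{i^-}}\,a_{i^-}=\mu w_ig_{i^-}\ge\mu w_is_n .
\]
Hence $a\le Ma+\beta C(a)$ for $\beta=1/s_n$. By~\eqref{eq:psi}, $\Psi_{a,\beta}$
is a submartingale under every stack scheduler~$\sigma$. Optional stopping gives
\begin{equation}\label{eq:stop}
 w_ns_n=a_n\le\Ex{\Psi_{a,\beta}\text{ at time }\tau_k}.
\end{equation}
The potential is $0$ for the empty stack and at most $a_n(1+\beta)^k/\beta$ for a
stack of height~$k$. So $\pr{S^\sigma\ge k}\ge\beta(1+\beta)^{-k}$ for all~$k$,
and $\kappa(\sigma)\ge s_n$. \qed

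\subsection{Proof of Proposition~\ref{prop:prio}}

Fix $i$ and put $\xi=\alpha/w_i$. Define $y^{(i)}_j=w_jh_j$, where
\[
 h_j=\alpha/w_j\quad(i\le j\le n),\qquad
 h_j=h_{j+1}+4(\mu+1)\xi^2\sum_{l\le j}\mu^{j-l}w_l\quad(j<i).
\]
Thus $y^{(i)}_j=\alpha$ for $j\ge i$. By the definition of~$R$, for $j\le i$ we
have
\[ \xi\le h_j\le\xi+4(\mu+1)\xi^2w_iR=(1+\eta)\xi\le2\xi . \]
For $j<i$ it follows that
\[
 d_j-\mu d_{j-1}=4(\mu+1)\xi^2w_j\ge w_jh_j(\mu h_{j^-}+h_{j+1}).
\]
We insert this into~\eqref{eq:quad2}. For $j=i$ we insert
$h_{i^-}\le(1+\eta)\xi$ and $h_{i+1}\le\xi/r$ into~\eqref{eq:quad1}. The result is
\begin{equation}\label{eq:vectors}
 f_j(\one+y^{(i)})\le1+y^{(i)}_j\quad(j<i),\qquad
 f_i(\one+y^{(i)})\le1+\alpha-\frac{\alpha\zeta}{N_i}.
\end{equation}

Write $\Phi_i=\Phi_{y^{(i)}}$ and $\nu_i=(1+\alpha)N_i/\zeta$. Suppose that $\pi$
executes a task of type~$j$ in a pool of size~$z$. No smaller type is present, so
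$\Phi_1=\dots=\Phi_j=\varphi$, where $\varphi=(1+\alpha)^z$. We bound the
expected change of each~$\Phi_i$.
\begin{itemize}
\item For $i>j$ it is at most $0$, by \eqref{eq:phi} and~\eqref{eq:vectors}.
\item For $i=j$ it is at most $-\alpha\varphi/\nu_j$, for the same reason.
\item For $i<j$ it is at most $\alpha\varphi$, because the pool grows by at most
one task and all children have types $\ge j-1\ge i$.
\end{itemize}
Put $c_1=1$ and $c_j=\nu_j(c_1+\dots+c_{j-1})$ for $j\ge2$. Then
$\sum_ic_i\Phi_i$ is a nonnegative supermartingale. Since the initial type
is~$n$, its initial value is
\[ (1+\alpha)\sum_{i=1}^nc_i=(1+\alpha)\prod_{i=2}^n(1+\nu_i). \]
When the pool has size~$k$, it is at least $\Phi_1=(1+\alpha)^k$. The maximal
inequality completes the proof. \qed

\section{Proofs of Section~\ref{sec:exp}}

\subsection{Proof of Theorem~\ref{thm:sqrt}}

Let $S(t)$ be the space used by the short-first scheduler on a family tree~$t$.
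If the root has no child, then $S(t)=1$. If it has a single subtree~$t'$, then
$S(t)=S(t')$. If it has two subtrees, of which $t'$ is executed before~$t''$,
then $S(t)=\max\{S(t')+1,S(t'')\}$.

Put $c_k=k(k+1)/2$. We prove by induction on~$k$ that
$\pr{S(t)\ge k}\le u_X/c_k$ for every root type~$X$. The case $k=1$ holds because
$u_X\ge1$. For $k\ge2$, let $\mathcal E_h$ be the set of trees $t$ that have
$S(t)\ge k$ and at most $h$ levels. We show $\pr{t\in\mathcal E_h}\le u_X/c_k$
for all $X$ by an inner induction on~$h$, and then let $h\to\infty$. The set
$\mathcal E_0$ is empty.

For the step from $h$ to $h+1$, condition on the rule at the root, and let
$\alpha$ be its right-hand side. Since $u=\one+Mu$, it suffices to bound the
conditional probability of $\mathcal E_{h+1}$ by
$(1+\sum_{Y\in\alpha}u_Y)/c_k$. This is immediate if $|\alpha|\le1$. So let
$\alpha=\langle Y,Z\rangle$, where $Y$ is executed first and thus $u_Y\le u_Z$.
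We may assume $u_Z<c_k$, as the bound exceeds~$1$ otherwise.

If $t\in\mathcal E_{h+1}$, then $S(t')\ge k-1$ or $t''\in\mathcal E_h$. These
events are independent. By the two induction hypotheses, their probabilities
satisfy $q'\le u_Y/c_{k-1}$ and $q''\le u_Z/c_k$. The probability
$q''+(1-q'')q'$ of their union is nondecreasing in~$q''$, so it is at most
\begin{align*}
 \frac{u_Z}{c_k}+\Bigl(1-\frac{u_Z}{c_k}\Bigr)q'
 &\le\frac{u_Z}{c_k}+\Bigl(1-\frac{u_Y}{c_k}\Bigr)\frac{u_Y}{c_{k-1}}
 =\frac1{c_k}\Bigl(u_Z+u_Y+\frac{u_Y(k-u_Y)}{c_{k-1}}\Bigr).
\end{align*}
Here we used $c_k=c_{k-1}+k$. For $k\ge2$ we have
$u_Y(k-u_Y)\le k^2/4\le c_{k-1}$, which completes the induction.

Finally, with $k_0=\lfloor\sqrt{2T}\rfloor$,
\[
 \Ex{S^\sigma}\le k_0+\sum_{k>k_0}\frac{2T}{k(k+1)}=k_0+\frac{2T}{k_0+1}
 \le2\sqrt{2T}.
\]
\qed

\subsection{Proof of Theorem~\ref{thm:sep}}

Let $\mu=4$, $r=2$ and $w_i=4^i\gamma_i$, where $\gamma_i=2^{-i}+1/n$ for $i<n$
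and $\gamma_n=1$. Then
\[
 \max\{2^{-i},1/n\}\le\gamma_i\le1,\qquad \sum_{i<n}\gamma_i\le2 .
\]
The ratio $w_{i+1}/w_i$ lies in $[2,4]$ for $i<n-1$ and in $[4,4n]$ for $i=n-1$.
So these parameters define a ladder system, with $N_i\le22$ for $i<n$ and
$N_n\le22n$.

\emph{Completion time.} Let $x_l=G_{nl}$ be the expected number of tasks of
type~$l$. Apply~\eqref{eq:lin} to the $l$th column $y$ of~$G$, for which $y-My$
is the $l$th unit vector. Then $d_i-4d_{i-1}$ equals $N_l/w_l$ for $i=l$ and $0$
otherwise. Since $h_n=d_n$, we get
\begin{equation}\label{eq:x}
 x_l=4^{n-l}N_l\,\frac{w_n}{w_l},\qquad
 T=\sum_{l=1}^nx_l=16^n\sum_{l=1}^n\frac{N_l}{16^l\gamma_l}.
\end{equation}
The last sum is at most $22\sum_{l\ge1}l\,8^{-l}=176/49<4$. It is at least
$N_1/16\ge9/16$. Hence $16^n/2\le T\le4\cdot16^n$.

\emph{The scheduler $\pi$.} We have
\[
 R=\max_i\frac1{4^i\gamma_i}\sum_{j<i}4^j\sum_{l\le j}\gamma_l\le\frac{2n}3 .
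\]
For $\alpha=1/(400n)$ this gives $\eta\le1/20$ and
$\zeta\ge5-4.7(1+\alpha)>0.29$. So $(1+\alpha)/\zeta\le4$, and
Proposition~\ref{prop:prio} yields
\[ \pr{S^\pi\ge k}\le n\,89^{n-1}(1+\alpha)^{1-k}. \]
The right-hand side is at most~$1$ from some $k_0=O(n^2)$ on. Summing the
geometric tail gives $\Ex{S^\pi}\le k_0+1/\alpha=O(n^2)$.

\emph{Stack schedulers.} Fix a stack scheduler $\sigma$, and let $k=4^n$. Let $V$
be the sum of $w_i$ over the types $i$ of all tasks in the pool, and let $V_\tau$
be its value at time~$\tau_k$. We estimate the first two moments of~$V_\tau$.

In the notation of Appendix~\ref{app:stack} we have $k\le s_n=1/\beta$, so
$(1+\beta)^{k-1}\le e$. Since $s_{i+1}\ge4s_i$, we also have
$g_i\le\frac43s_n$ for all~$i$. So at time $\tau_k$ we have
$\Psi_{a,\beta}\le\frac43e\,s_nV_\tau\le4s_nV_\tau$, and \eqref{eq:stop} gives
\[ \Ex{V_\tau}\ge w_n/4 . \]

Equation~\eqref{eq:lin} with $h_1=\dots=h_n=1$ shows that $Mw\le w$. So the
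increments of~$V$ have nonpositive conditional mean. As $V\ge0$, the conditional
mean of an increment of~$V^2$ is at most the conditional mean square of the
increment of~$V$. When type~$l$ is executed, this mean square is
\[
 \frac{w_l\,(4w_{l^-}+w_{l+1}+5w_l)}{N_l}\le\frac{w_l\,(9w_l+w_{l+1})}{N_l},
\]
where we put $w_{n+1}=\gamma_{n+1}=0$. Up to time $\tau_k$, type~$l$ is executed
at most $x_l$ times in expectation. By~\eqref{eq:x} and $w_n=4^n$,
\[
 \Ex{V_\tau^2}\le w_n^2+\sum_{l=1}^n4^{n-l}w_n(9w_l+w_{l+1})
 =w_n^2\Bigl(1+\sum_{l=1}^n(9\gamma_l+4\gamma_{l+1})\Bigr)\le40\,w_n^2 .
\]
We have $V_\tau=0$ unless $S^\sigma\ge k$. The Cauchy--Schwarz inequality now
gives
\[
 \pr{S^\sigma\ge4^n}\ge\frac{\Ex{V_\tau}^2}{\Ex{V_\tau^2}}\ge\frac1{640}.
\]
The bound on $\Ex{S^\sigma}$ follows from $4^n\ge\sqrt T/2$. \qed

\subsection{Proof of Proposition~\ref{prop:const}}

Put $q_{n+1}=1$. For $i=n,\dots,1$ put $p_i=4^{-n}q_{i+1}$ and $q_i=p_iq_{i+1}$.
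Write $q=q_1=p_1\cdots p_n\le1/4$. The types are $0,\dots,n+1$, the initial type
is~$0$, and the binary rules are
\[
 0\tr{1-q}\langle0,1\rangle,\qquad
 i\tr{p_i}\langle i+1,i+1\rangle\quad(1\le i\le n).
\]
With the remaining probability a task has no children. The number $N$ of tasks of
type~$1$ satisfies $\pr{N=j}=q(1-q)^j$, so $\Ex{N}\le1/q$. Each of them has a
tree of bounded size, so the system is subcritical.

Fix a stack scheduler and condition on~$N$. The trees of the tasks of type~$1$
are executed in disjoint time intervals. In each of them, regardless of the past,
the first $n$ steps all produce two children with probability $p_1\cdots p_n=q$.
In that case the pool exceeds size~$n$. Hence
\[
 \pr{S^\sigma\le n}\le\sum_{j\ge0}q(1-q)^{2j}=\frac1{2-q}\le\frac23 .
\]

Now consider the online scheduler that selects a task of the smallest positive
type, and selects type~$0$ only if nothing else is present. Call a node of
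positive type \emph{bad} if it has four grandchildren. The expected number of bad
nodes is at most
\[
 \frac1q\sum_{i=1}^{n-1}2^{i-1}p_1\cdots p_i\,p_{i+1}^2
 =\sum_{i=1}^{n-1}2^{i-1}\frac{p_{i+1}}{q_{i+2}}
 =4^{-n}\sum_{i=1}^{n-1}2^{i-1}\le2^{-n}.
\]
The scheduler executes the trees of the tasks of type~$1$ one at a time, level by
level. If there is no bad node, every level has at most two nodes, at most one of
which has children. The pool then holds at most three tasks of positive type and
one of type~$0$. In any case it holds at most $2^n+1$ tasks. So the expected
completion space is at most $4+2^{-n}\cdot2^n=5$. \qed

\end{document}
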